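# Recovering Stochastic Giving from Violations of Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When options are added to a menu, an existing option sometimes becomes more likely to be chosen. We ask what can be learned by recording only where this happens. We work in the norm-dependent perturbed utility model of Hashidate and Yoshihara, on their rich domain of allocations. Suppose that two decision makers who follow the model violate Regularity, and do so at the same places on menus of at most ten allocations. Then they have the same norm ranking and the same cardinal utility. Their choice probabilities coincide on every menu, of any size, in which no allocation has probability above one half. They coincide on all menus unless rarely chosen allocations follow an exact logit rule with the same temperature at every ceiling. In that exceptional case identification can fail, and the bound of one half cannot be raised. No parametric form is assumed, and the menu effects may be arbitrarily small.

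**Keywords:** Stochastic Choice, Regularity, Perturbed Utility, Personal Norms, Identification.

**JEL Classification Numbers:** C25; D01; D64.

## 1 Introduction

### 1.1 Motivation

A violation of *Regularity* is a qualitative event: a menu grows, and one of its original members is chosen more often. Hashidate and Yoshihara (2026), henceforth HY, explain such events by a *normative ceiling*. The normatively best allocation on the menu determines the cost of randomizing, and a higher ceiling makes choice less responsive to money. Their model predicts where violations can occur. We ask the converse question: does the location of the violations determine the decision maker?

Consider HY's leading example. Utility is the decision maker's own payoff, the norm is the recipient's payoff, and the marginal cost of probability $p$ at ceiling $t$ is $e^{t/5}\ln\frac{p}{1-p}$. Adding $(0,10)$ to the menu $\{(5,5),(10,0)\}$ lifts the probability of the equal split from $0.285$ to $0.322$.

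Now imagine an observer who learns only whether the equal split gains or loses. Along with $(0,10)$, she adds unattractive options that do not raise the ceiling further, until the gain disappears. One option with own payoff of about $-3.9$ cancels it exactly. So do two options with own payoff of about $-9.4$. The two enlarged menus share a ceiling and give the equal split the same probability, so their first-order conditions have the same multiplier. The single option must therefore be exactly twice as likely as each member of the pair. The observer has measured a ratio of probabilities without seeing either one. A violation has served as a balance on which other options can be weighed.

**The gap: a balance weighs only what fits on it.** An option that takes too much probability overwhelms the violation. If menu effects are weak, only very unlikely options can be weighed, and only against each other. Yet we want to recover all probabilities, with utility, the norm and the cost at every ceiling unknown. We show that this can be done, with one exception.

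### 1.2 Overview

We make three contributions. The first is an identification theorem (Theorem 2.1). Within HY's model, and provided Regularity fails somewhere, the violations on menus of at most ten allocations determine the norm ordinally and utility cardinally. They also determine behavior on every menu in which no probability exceeds one half. They determine all behavior unless the cost has a *logit tail*, meaning that near zero the marginal cost is exactly logarithmic, with a coefficient that does not depend on the ceiling.

The second concerns that exception (Theorem 2.2). For every $m\in(\frac12,1)$ we construct two decision makers with logit tails who have the same violations on menus of all sizes. They nevertheless differ on a binary menu in which neither probability reaches $m$.

The third consists of two consequences for models that violate Regularity and have no logit tail. In a compact family of such models, finitely many signs locate the parameter to any prescribed accuracy. And behavior remains identified when the data are mixed with an unknown share of pure money maximizers.

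### 1.3 Related Literature

The closest results are HY's. Their Theorem 2.2 shows that the entire stochastic choice function determines the representation. Their Proposition 3.1 restricts the location of violations, and they use it to infer which of three allocations has the highest norm. For models that violate Regularity and have no logit tail, we obtain the full conclusion of their uniqueness theorem from signs alone. Additive perturbed utility (APU) is characterized by Fudenberg, Iijima and Strzalecki (2015). Identification results for perturbed utility, including Allen and Rehbeck (2019) and Lin, Yin and Liu (2026), take numerical probabilities or demands as data.

That anomalies can reveal an *ordering* is well known. Cattaneo, Ma, Masatlioglu and Suleymanov (2020) infer preferences from Regularity violations under random attention. Kıbrıs, Masatlioglu and Suleymanov (2023) and Lim (2020) study deterministic models in which the highest-ranked alternative sets the reference point, and choice reversals reveal the ranking. Our recovery of the norm uses the same idea. To our knowledge, the recovery of choice probabilities from violations is new.

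Cardinal conclusions have been drawn from other ordinal information about probabilities, notably by Debreu (1958), Manski (1975), and Gul, Natenzon and Pesendorfer (2014). They compare the probabilities of different alternatives. We compare an alternative only with itself, across nested menus. Weighing one object against several is the basic operation of extensive measurement (Krantz, Luce, Suppes and Tversky, 1971), and the functional equations we use are classical (Aczél, 1966).

### 1.4 Outline

Section 2 presents the model and the two theorems. Section 3 derives the consequences and discusses the role of the assumptions. Section 4 concludes. Appendix A contains the proofs.

## 2 Identification

Let $X\subseteq\mathbb R^2$ be a convex set of allocations $x=(x_1,x_2)$, where $x_1$ is the decision maker's own payoff. Menus are the nonempty finite subsets of $X$. We write $\rho(x,A)$ for the probability of choosing $x$ from $A$, and $\rho(A)$ for the distribution.

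**Model.** The ingredients are a utility $u$ of own payoff, a personal norm $\varphi$, and a cost $c(p,t)$ defined for *levels* $t\in\varphi(X)$. The ceiling of $A$ is $\varphi(A):=\max_{x\in A}\varphi(x)$. We abbreviate $u(x_1)$ to $u(x)$ and write $g_t:=\partial c(\cdot,t)/\partial p$.

**Definition 2.1 (Norm-Dependent APU).** $\rho$ is a *norm-dependent APU* with representation $(u,\varphi,c)$ if
$$\rho(A)=\operatorname*{argmax}_{p\in\Delta(A)}\sum_{x\in A}\bigl(u(x)p(x)-c(p(x),\varphi(A))\bigr)$$
and the following conditions hold.

- **(M1)** $u$ is a continuous, strictly increasing map of $\mathbb R$ onto $\mathbb R$, and $\varphi:X\to\mathbb R$ is continuous.
- **(M2)** Each $g_t$ is a $C^1$, strictly increasing map of $(0,1)$ onto $\mathbb R$, and $g_t(p)$ is continuous in $t$.
- **(M3)** For levels $s<t$, the difference $g_t-g_s$ is non-decreasing on $(0,1)$ and non-constant on $(0,\frac12)$.
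- **(M4)** For every $a\in X$ and $r\in\mathbb R$, infinitely many $z\in X$ satisfy $z_1=r$ and $\varphi(z)\le\varphi(a)$.

This is HY's model in the normalized form used for their uniqueness theorem, in which behaviorally indistinguishable levels are merged. Condition (M3) combines their curvature and level-activity conditions. Condition (M4) is the first clause of their Normative Richness axiom. Continuity in $t$ follows from the joint continuity of $c$ assumed in their necessity proof.

Put $F_t:=g_t^{-1}$. For $|A|\ge2$, the first-order conditions give
$$\rho(x,A)=F_{\varphi(A)}\bigl(u(x)-\lambda_A\bigr),\tag{1}$$
where the multiplier $\lambda_A$ is the unique number for which these probabilities sum to one.

### 2.1 Sign Data

A *comparison* is a triple $(x,A,B)$ with $x\in A\subsetneq B$. Its *size* is $|B|$. It is a *violation* for $\rho$ if $\rho(x,B)>\rho(x,A)$, and Regularity says that there are no violations.

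**Definition 2.2 (Concordance).** $\rho$ and $\hat\rho$ *conflict* at $(x,A,B)$ if
$$\bigl(\rho(x,B)-\rho(x,A)\bigr)\bigl(\hat\rho(x,B)-\hat\rho(x,A)\bigr)<0.$$
They are *concordant* if they conflict at no comparison of size at most ten.

In particular, two choice functions with the same violations of size at most ten are concordant.

**Definition 2.3 (Logit Tail).** The cost $c$ has a *logit tail* if there is $\tau>0$ such that, for every level $t$, the function $g_t(p)-\tau\ln p$ is constant on some interval $(0,\varepsilon_t)$.

With a logit tail, the odds between two sufficiently unlikely allocations are $e^{(u(x)-u(y))/\tau}$ at every ceiling. This is restrictive. It fails for every scale family $g_t=\gamma(t)g$ with at least two levels, and hence for HY's canonical model. It also fails if even one $g_t$ is real-analytic on $(0,1)$, because $\tau\ln p$ stays bounded as $p\to1$.

### 2.2 Results

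**Theorem 2.1.** *Let $\rho$ and $\hat\rho$ be norm-dependent APUs on $X$, with representations $(u,\varphi,c)$ and $(\hat u,\hat\varphi,\hat c)$. Suppose that they are concordant and that $\rho$ violates Regularity. Then:*

*(i) $\hat u=\alpha u+\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$, and $\hat\varphi=f\circ\varphi$ for some continuous, strictly increasing $f$.*

*(ii) $\hat\rho(A)=\rho(A)$ for every menu $A$ with $\max_{x\in A}\rho(x,A)\le\frac12$.*

*(iii) If $c$ has no logit tail, then $\hat\rho=\rho$. Moreover, $\hat c(p,f(t))-\alpha c(p,t)$ is affine in $p\in(0,1)$ for every level $t$.*

The existence of a violation cannot be dispensed with. Models with constant $\varphi$ have no violations and are all concordant, whatever their utilities and costs. The magnitude of the violations, however, plays no role.

**The three steps of the proof.** First, we recover the norm ranking and build the balance of Section 1.1. For any two ceilings, this shows that the two models give proportional weights to sufficiently unattractive allocations.

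Second, we move probability among the likely members of a menu while holding the first model's multiplier fixed. If the second model's multiplier moved, a continuum of translates of its function $\hat F_t$ would be proportional near $-\infty$, which forces an exponential tail. If it does not move, the requirement that probabilities sum to one becomes a Cauchy equation, whose only solution equates the two models' probabilities. Exponential tails with different rates make the balance large enough to weigh likely options directly.

Third, exponential tails with a common rate leave a largest probability $\kappa<\frac12$ up to which the two ceilings act alike. The signs reveal when an allocation has exactly this probability. Keeping one allocation there fixes the multiplier and identifies the lower ceiling's cost up to probability $1-\kappa$.

The next result shows that the restriction in part (iii) is needed and that the constant in part (ii) is best possible.

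**Theorem 2.2.** *For every $m\in(\frac12,1)$ there are norm-dependent APUs $\rho$ and $\hat\rho$ on $\mathbb R^2$, both with logit tails, such that:*

*(i) they have the same nonempty set of violations, over comparisons of all sizes;*

*(ii) $\rho(A)\ne\hat\rho(A)$ for a binary menu $A$ on which all probabilities are below $m$.*

## 3 Discussion

### 3.1 Finite Designs

Theorem 2.1 uses infinitely many comparisons and unbounded payoffs. For a compact family of models, a finite list of comparisons fixed in advance suffices for approximate identification.

**Corollary 3.1.** *Let $\Theta$ be a compact metric space, and let $(\rho_\theta)_{\theta\in\Theta}$ be distinct norm-dependent APUs on $X$ that violate Regularity and have no logit tail. Suppose each $\rho_\theta(x,A)$ is continuous in $\theta$. For every $\varepsilon>0$ there is a finite list of comparisons, each of size at most ten, such that $\rho_\theta$ and $\rho_{\theta'}$ conflict at one of them whenever $d(\theta,\theta')\ge\varepsilon$.*

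### 3.2 Populations Containing Money Maximizers

Some subjects in a giving experiment may simply take the most money. Let $\rho^0$ choose uniformly among the allocations with the highest own payoff. Such subjects distort aggregate frequencies, but they do not change the violations.

**Corollary 3.2.** *Let $\rho$ be a norm-dependent APU, let $\omega\in[0,1)$, and put $\tilde\rho:=(1-\omega)\rho+\omega\rho^0$. Then $\tilde\rho$ and $\rho$ have the same violations. If $\rho$ violates Regularity and has no logit tail, no other such pair $(\rho,\omega)$ generates $\tilde\rho$.*

### 3.3 What the Identification Rests On

Theorem 2.1 asserts uniqueness within the norm-dependent class, and it fails in the class of all menu-dependent APUs. The mixture $\tilde\rho$ has full support and orders each menu by own payoff. It is therefore a menu-dependent APU: in each menu $A$, take an increasing marginal cost through the points $(\tilde\rho(x,A),x_1)$. For $\omega>0$ it differs from $\rho$ and has the same violations.

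The clause "non-constant on $(0,\frac12)$" in (M3) also matters. HY introduce it to make their revealed norm ranking transitive. Example A.1 shows that if it is weakened to "non-constant on $(0,1)$," then parts (ii) and (iii) of Theorem 2.1 both fail.

## 4 Conclusion

In the norm-dependent model, the location of Regularity violations carries nearly all the information in the choice probabilities. If there is any violation, the violations determine utility, the norm, and behavior on menus without a majority choice. Absent a logit tail, they determine behavior everywhere.

We leave three questions open. The first is the smallest menu size that suffices; we do not claim that ten is optimal. The second is whether expansions by a single allocation are enough. The third is exactly which models with a logit tail are nonetheless fully identified.

## Appendix A: Proofs and Supporting Examples

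### A.1 Preliminaries

The first lemma applies the argument of HY's Proposition 3.1 to arbitrary expansions.

**Lemma A.1.** *Let $(x,A,B)$ be a comparison. If $\varphi(A)=\varphi(B)$, or if $x$ has the highest own payoff in $A$, then $\rho(x,B)<\rho(x,A)$.*

*Proof.* The case $|A|=1$ is immediate. Otherwise put $D:=g_{\varphi(B)}-g_{\varphi(A)}$. By (1), $z\in A$ satisfies $\rho(z,B)\ge\rho(z,A)$ if and only if $D(\rho(z,A))\le\lambda_A-\lambda_B$. Under either hypothesis, $x$ maximizes $D(\rho(\cdot,A))$. If $x$ did not lose probability, no member of $A$ would, and nothing would remain for $B\setminus A$. ∎

**Lemma A.2.** *Let $U$ be a nonempty, convex, relatively open subset of $\{\mathbf p\in(0,1)^3:p_1+p_2+p_3=\sigma\}$. Suppose $\psi:(0,1)\to\mathbb R$ is continuous and $\sum_i\psi(p_i)$ is constant on $U$. Then $\psi$ is affine on each coordinate projection of $U$, with the same slope on all three.*

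*Proof.* Fix $\mathbf p\in U$ and put $\psi_i(r):=\psi(p_i+r)-\psi(p_i)$. For small $r,r'$,
$$\psi_1(r)+\psi_2(r')+\psi_3(-r-r')=0.$$
Setting each variable to zero in turn gives $\psi_1(r)=\psi_2(r)=-\psi_3(-r)$. Thus $\psi_1$ is continuous and additive near zero, hence linear there. So $\psi$ is affine near each $p_i$, with a common slope. That slope is locally constant on the connected set $U$, and therefore constant. ∎

A function $F$ has an *exponential tail with rate $\nu>0$* if $F(w)$ is a positive multiple of $e^{\nu w}$ near $-\infty$.

**Lemma A.3.** *Let $F:\mathbb R\to(0,1)$ be continuous and strictly increasing, and let $J$ be a nondegenerate interval. Suppose there is a function $\Phi$ such that, for each $m\in J$, $F(w-m)$ is proportional to $\Phi(w)$ near $-\infty$. Then $F$ has an exponential tail.*

*Proof.* Put $L:=\ln F$ and fix $m_0\in J$. The relatively closed sets
$$J_n:=\{m\in J: L(w-m)-L(w-m_0)\text{ is constant on }w\le-n\}$$
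cover $J$. By Baire's theorem, some $J_n$ contains an interval $[m_1,m_1+\varepsilon]$ with $\varepsilon>0$. For each $r\in[0,\varepsilon]$, the difference $L(w)-L(w-r)$ is then constant on the half-line $w\le-n-m_1$. So the continuous function $L$ is locally midpoint-affine there, and hence affine. Its slope is positive because $F$ is strictly increasing. ∎

### A.2 Theorem 2.1

Hats denote the objects of the second model. At a fixed ceiling, multipliers and probabilities depend only on own payoffs, and do so continuously. Behavior is unchanged if we add a constant to $u$ or to any $g_t$, or multiply $u$ and $c$ by the same positive number. We call these operations *normalizations*.

#### Step 1: The norm and the balance

By Lemma A.1, $\varphi$ is not constant. Fix any $a,b\in X$ with $s:=\varphi(a)<t:=\varphi(b)$, and put $D:=g_t-g_s$. Call $z$ *low* if $\varphi(z)\le s$. A *base menu* consists of $a$ and at least one other low allocation. By (M1) and (M4), new and distinct low allocations are always available at any prescribed utilities.

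For a base menu $A$ with multiplier $\lambda$, and for $x\in A$, define
$$q:=\rho(x,A),\qquad \mu:=u(x)-g_t(q)=\lambda-D(q),\qquad S:=1-\sum_{y\in A\cup\{b\}}F_t(u(y)-\mu).$$
Thus $\mu$ is the multiplier at which $x$ would keep probability $q$ under ceiling $t$. We call $S$ the *room* for $x$.

Let $B=A\cup\{b\}\cup C$, where $C$ is a possibly empty finite set of low allocations disjoint from $A$. The difference $\rho(x,B)-q$ has the sign of $\mu-\lambda_B$, so
$$\operatorname{sign}\bigl(\rho(x,B)-\rho(x,A)\bigr)=\operatorname{sign}\Bigl(S-\sum_{z\in C}F_t(u(z)-\mu)\Bigr).\tag{2}$$

Put $H_q(p):=F_t(g_s(p)+D(q))$, so that $F_t(u(y)-\mu)=H_q(\rho(y,A))$ for $y\in A$. This function is increasing in $p$ and non-decreasing in $q$. Since $g_t(H_q(p))=g_t(p)-D(p)+D(q)$,
$$H_q(q)=q,\qquad H_q(p)\le\max\{p,q\},\qquad H_q(p)<p\iff D(p)>D(q).\tag{3}$$

**Test menus.** By (M3), choose $0<q_0<\pi<\frac12$ with $D(q_0)<D(\pi)$. Fix any $\bar p\in(1-\pi,1)$, and put
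$$\eta:=\min_{p\in[\pi,\bar p]}\bigl(p-H_{q_0}(p)\bigr)>0.$$
For small $q>0$ set $\lambda:=u(a)-g_s(q)$. Let $\mathbf p=(p_1,p_2,p_3)$ be positive, with sum $1-2q$ and $\pi\le p_1\le\bar p$. The *test menu* for $(q,\mathbf p)$ is a base menu $\{a,a',y^1,y^2,y^3\}$ with
$$u(a')=u(a),\qquad u(y^i)=\lambda+g_s(p_i).$$
Its multiplier is $\lambda$, and its probabilities are $q,q,p_1,p_2,p_3$, all at most $\bar p$. In a test menu we always take $x=a$. The room is then
$$S=\sum_{i=1}^3\bigl(p_i-H_q(p_i)\bigr)-F_t\bigl(u(b)-u(a)+g_t(q)\bigr).$$
Let $U_q$ be the set of such $\mathbf p$ with $\pi<p_1<\bar p$. We record three facts.

- **(T1)** For all small $q$, every test menu has $S\ge\eta/2>3q$. Indeed, the first summand is at least $\eta$, the other two are at least $-q$ by (3), and the last term vanishes as $q\to0$.
- **(T2)** If $D(0^+)=-\infty$, then $H_q(\bar p)\to0$ as $q\to0$. Hence $S\to1$, uniformly in $\mathbf p$.
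- **(T3)** For small $q$, a continuous $\psi$ with $\sum_i\psi(p_i)$ constant on $U_q$ is affine on $(0,\bar p)$. This follows from Lemma A.2, because the projections $(\pi,\bar p)$ and $(0,1-2q-\pi)$ overlap.

**The norm.** By (T1) and (2), adding $b$ to a test menu strictly raises the $\rho$-probability of $a$. If $\hat\varphi(b)\le\hat\varphi(a)$, Lemma A.1 would give a conflict of size six. So $\varphi(a)<\varphi(b)$ implies $\hat\varphi(a)<\hat\varphi(b)$, and the converse holds by symmetry.

Thus $\hat\varphi=f\circ\varphi$ for an increasing bijection $f$ between the intervals $\varphi(X)$ and $\hat\varphi(X)$. Such a map is continuous. We relabel levels so that $\hat\varphi=\varphi$. The two models now have the same base menus. Put $h:=\hat u\circ u^{-1}$, an increasing homeomorphism of $\mathbb R$.

**Lemma A.4 (Ties).** *In the setting of (2), suppose $C\ne\varnothing$ and $|B|\le10$. If $\rho(x,B)=\rho(x,A)$, then $\hat\rho(x,B)=\hat\rho(x,A)$.*

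*Proof.* Replace one member of $C$ by a low allocation with slightly smaller own payoff. By (2), $x$ strictly gains under $\rho$, so by concordance it weakly gains under $\hat\rho$. With a slightly larger own payoff, it weakly loses under $\hat\rho$. Let both perturbations vanish. ∎

**Lemma A.5 (The Balance).** *Let $A$ be a base menu with $|A|\le5$, and let $x\in A$. Then $S>0$ if and only if $\hat S>0$. In that case:*

*(a) $\hat F_t(h(v)-\hat\mu)=(\hat S/S)\,F_t(v-\mu)$ whenever $F_t(v-\mu)\le S$.*

*(b) If $y\in A\setminus\{a,x\}$ satisfies $3H_q(\rho(y,A))<S$, then $\hat F_s(h(v)-\hat\lambda)$ is proportional to $F_s(v-\lambda)$ on $v\le u(y)$.*

*Proof.* Suppose $S>0$, and put $\chi(r):=\hat F_t\bigl(h(\mu+g_t(r))-\hat\mu\bigr)$. Given positive $r_1,r_2,r_3$ with sum $S$, let $C$ consist of three new low allocations with utilities $\mu+g_t(r_i)$. By (2), this gives a tie of size at most nine. Lemma A.4 and (2) for $\hat\rho$ yield $\sum_i\chi(r_i)=\hat S$. Hence $\hat S>0$, and the converse follows by symmetry. By Lemma A.2 and $\chi(0^+)=0$, the function $\chi$ is linear on $(0,S]$, with slope $\hat S/S$. This is (a).

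For (b), put
$$\psi(p):=\hat F_s\bigl(h(\lambda+g_s(p))-\hat\lambda\bigr).\tag{4}$$
Take positive $r_1,r_2,r_3$ with sum $\rho(y,A)$. Let $E$ consist of three new low allocations with utilities $\lambda+g_s(r_i)$. The base menu $A':=(A\setminus\{y\})\cup E$ has multiplier $\lambda$, so $\rho(x,A')=q$.

By hypothesis $\sum_iH_q(r_i)<S$. Choose a new low $z$ with $F_t(u(z)-\mu)=S-\sum_iH_q(r_i)$, and put $B:=A\cup E\cup\{b,z\}$. Then $|B|\le10$, and $\rho(x,B)=q$ by (2). Applying Lemma A.4 to $A\subset B$ and to $A'\subset B$ gives
$$\hat\rho(x,A)=\hat\rho(x,B)=\hat\rho(x,A').$$
So $A$ and $A'$ also share a multiplier in the second model. Subtracting their adding-up conditions gives $\sum_i\psi(r_i)=\psi(\rho(y,A))$. By Lemma A.2 and $\psi(0^+)=0$, the function $\psi$ is linear on $(0,\rho(y,A)]$. This is (b). ∎

By (T1) and $H_q(q)=q$, both parts of Lemma A.5 apply to every test menu with small $q$, taking $y=a'$. Thus, for $v$ near $-\infty$,
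$$\hat F_s(h(v)-\hat\lambda)\propto F_s(v-\lambda),\qquad \hat F_t(h(v)-\hat\mu)\propto F_t(v-\mu).\tag{5}$$

Call $(s,t)$ a *logit pair* for $\rho$ if $F_s$ and $F_t$ have exponential tails with the same rate.

**Lemma A.6.** *If $\hat F_s$ and $\hat F_t$ both have exponential tails, then so do $F_s$ and $F_t$, with the same ratio of rates. Consequently, $(s,t)$ is a logit pair for both models or for neither.*

*Proof.* By (5), $F_s(v-\lambda)\propto e^{\hat\nu_sh(v)}$ and $F_t(v-\mu)\propto e^{\hat\nu_th(v)}$ near $-\infty$. As $q$ varies, $\lambda=u(a)-g_s(q)$ and $\mu=u(a)-g_t(q)$ range over nondegenerate intervals. Lemma A.3 gives exponential tails, with rates $\nu_s$ and $\nu_t$. Then $h$ is affine near $-\infty$, with slope $\nu_s/\hat\nu_s=\nu_t/\hat\nu_t$. The last assertion follows by symmetry. ∎

#### Step 2: Pairs that are not logit

**Claim A.1.** *If $(s,t)$ is not a logit pair, then $h$ is affine. After normalizing so that $\hat u=u$, both $\hat g_s-g_s$ and $\hat g_t-g_t$ are constant on $(0,1)$.*

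*Proof.* We first show that for every $\bar p\in(1-\pi,1)$ and every sufficiently small $q$, there is a number $\hat\lambda$ such that
$$h(\lambda+g_s(p))=\hat\lambda+\hat g_s(p)\qquad\text{for all }p\in(0,\bar p).\tag{6}$$
Equivalently, the function $\psi$ in (4) is the identity on $(0,\bar p)$.

*Case 1: at least one of $\hat F_s,\hat F_t$ has no exponential tail.* Fix $q$ and let $\mathbf p$ range over $U_q$. The numbers $\lambda$ and $\mu$ stay fixed. The multiplier $\hat\lambda$ is continuous in $\mathbf p$, and
$$\hat\mu=\hat u(a)-\hat g_t\bigl(\hat F_s(\hat u(a)-\hat\lambda)\bigr)$$
is a continuous, strictly increasing function of $\hat\lambda$. If $\hat\lambda$ were not constant, both $\hat\lambda$ and $\hat\mu$ would range over nondegenerate intervals. Substituting $w=h(v)$ in (5) and applying Lemma A.3 would give exponential tails for both $\hat F_s$ and $\hat F_t$, a contradiction.

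So $\hat\lambda$, and with it $\psi$, does not depend on $\mathbf p$. Adding up in the second model gives $2\psi(q)+\sum_i\psi(p_i)=1$ on $U_q$. By (T3) and $\psi(0^+)=0$, we have $\psi(p)=kp$ on $(0,\bar p)$. The same identity forces $k=1$.

*Case 2: both $\hat F_s$ and $\hat F_t$ have exponential tails.* By Lemma A.6, $F_s$ and $F_t$ have exponential tails. Their rates differ because the pair is not logit. Near zero, $D(p)$ therefore equals $(1/\nu_t-1/\nu_s)\ln p$ plus a constant, and is unbounded. Since $D$ is non-decreasing, $D(0^+)=-\infty$.

Take a test menu with $p_1=\bar p$. By (T2), Lemma A.5(b) applies with $y=y^1$ once $q$ is small. So $\psi$ is linear on $(0,\bar p]$. This interval contains all five probabilities, and adding up again gives slope one. This proves (6).

*Utility and the lower ceiling.* Small $q$ corresponds to large $\lambda$, so (6) holds for every sufficiently large $\lambda$. Fix $v,v'\in\mathbb R$ and $d>0$. Choose $p'$ so small that $p:=F_s(g_s(p')+d)<\bar p$ and that (6) applies to both $\lambda=v-g_s(p')$ and $\lambda=v'-g_s(p')$. Then
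$$h(v+d)-h(v)=\hat g_s(p)-\hat g_s(p')=h(v'+d)-h(v').$$
Since $h$ is continuous, it is affine. Normalize so that $\hat u=u$. By (6), $\hat g_s-g_s$ is constant on $(0,\bar p)$ for every $\bar p$, and hence on $(0,1)$. Normalize this constant to zero.

*The higher ceiling.* The models now agree on test menus, so $\hat F_t(u(a)-\hat\mu)=q=F_t(u(a)-\mu)$. Since $q<S$, Lemma A.5(a) at $v=u(a)$ gives $\hat S=S$. The same lemma then shows that $\hat g_t-g_t$ is constant on $(0,S]$. Normalize its value near zero to be zero. For every test menu with small $q$, we now have $\hat g_t=g_t$ on $(0,S]$ and $\hat\mu=\mu$.

If $D(0^+)=-\infty$, then $S\to1$ by (T2), and we are done. Otherwise fix a small $q$ and put
$$G(p):=(\hat F_t-F_t)\bigl(g_s(p)+D(q)\bigr).$$
The equality $\hat S=S$ implies that $\sum_iG(p_i)$ is constant on $U_q$. By (T3), $G$ is affine on $(0,\bar p)$. It vanishes near zero, so it vanishes on that whole interval. Hence $\hat F_t=F_t$ on $(-\infty,\,g_s(\bar p)+D(0^+))$. Letting $\bar p\to1$ completes the proof. ∎

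#### Step 3: Logit pairs

**Claim A.2.** *If $(s,t)$ is a logit pair, then $h$ is affine. After normalizing so that $\hat u=u$, the difference $\hat g_s-g_s$ is constant on $(0,\frac12]$.*

*Proof.* By Lemma A.6, the pair is logit for both models.

*Utility.* Take test menus with $q\to0$. Then $\mu\to\infty$ and $\hat u(y^1)\to\infty$. The probability $\hat q$ of $a$ in the second model satisfies
$$\hat g_s(1-\hat q)-\hat g_s(\hat q)\ge\hat u(y^1)-\hat u(a),$$
so $\hat q\to0$ and $\hat\mu\to\infty$. Fix $v_0$. For small $q$, (T1) ensures that Lemma A.5(a) applies to all $v\le v_0$, and both of its sides lie in their exponential tails. Taking logarithms shows that $h$ is affine on $(-\infty,v_0]$. Since $v_0$ is arbitrary, $h$ is affine.

Normalize so that $\hat u=u$. By (5), all four rates are then equal. Normalizing further, we may assume that $F_s,F_t,\hat F_s,\hat F_t$ all equal $e^w$ near $-\infty$.

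Now $D$ and $\hat D$ vanish near zero and are non-negative. Let $\kappa$ and $\hat\kappa$ be their largest zeros, which lie in $(0,\frac12)$ by (M3). We have $F_t(w)=F_s(w)$ when $F_s(w)\le\kappa$, and $F_t(w)<F_s(w)$ otherwise. The same holds with hats. Taking $v$ near $-\infty$ in Lemma A.5(a) gives
$$e^{\mu}S_+=e^{\hat\mu}\hat S_+\tag{7}$$
for every member of every base menu with at most five elements, where $r_+:=\max\{r,0\}$.

*Fixing the multiplier.* Let $\mathbf p=(p_1,\dots,p_4)$ be a positive probability vector, and put $v_i:=g_s(p_i)$. Let $\ell=\ell(\mathbf p)$ solve $\sum_i\hat F_s(v_i-\ell)=1$, and put $\hat p_i:=\hat F_s(v_i-\ell)$. These quantities are continuous in $\mathbf p$. Define
$$M(m):=e^m\Bigl(1-\sum_{i=1}^4F_t(v_i-m)\Bigr)_+,$$
and define $\hat M$ in the same way from $\hat F_t$. Both are non-decreasing, and strictly increasing where positive.

Consider base menus $\{a,y^1,\dots,y^4\}$ with $u(y^i)=n+v_i$, and let $n\to\infty$. The terms involving $a$ and $b$ vanish, $\lambda-n\to0$, and $\hat\lambda-n\to\ell$. Divide (7) by $e^n$ and pass to the limit, first for $x=a$ and then for $x=y^j$:
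$$M(0)=\hat M(\ell),\qquad M(-D(p_j))=\hat M\bigl(\ell-\hat D(\hat p_j)\bigr).\tag{8}$$

Suppose $p_1>\kappa$. Then $M(0)=\sum_i(F_s-F_t)(v_i)>0$. By (8) and strict monotonicity, $D(p_j)=0$ if and only if $\hat D(\hat p_j)=0$. That is,
$$p_j\le\kappa\iff\hat p_j\le\hat\kappa.\tag{9}$$
A vector with $p_4=\kappa$ is a limit of vectors with $p_4>\kappa$. So (9) and continuity give $\hat p_4=\hat\kappa$ there, and
$$\ell(\mathbf p)=\delta:=g_s(\kappa)-\hat g_s(\hat\kappa)\qquad\text{whenever }p_1>\kappa\text{ and }p_4=\kappa.\tag{10}$$

Put $\psi(p):=\hat F_s(g_s(p)-\delta)$. By (10), $\sum_{i=1}^3\psi(p_i)=1-\psi(\kappa)$ whenever $p_1+p_2+p_3=1-\kappa$ and $p_1>\kappa$. Such vectors exist because $\kappa<\frac12$. By Lemma A.2, $\psi$ is affine on $(\kappa,1-\kappa)$ and on $(0,1-2\kappa)$, with a common slope $k$.

*The remaining interval.* We show that $\psi$ is affine on $(0,\kappa)$. This is already known if $\kappa\le\frac13$, so suppose $\kappa>\frac13$. Put $R(w):=e^{-w}(F_s(w)-F_t(w))$, and define $\hat R$ likewise. For $r\in(\kappa,1-\kappa)$, let $W_r$ be the convex set of positive probability vectors with $p_1=r$ and $p_2,p_3,p_4\le\kappa$. By (9), the first equation of (8) reduces on $W_r$ to
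$$R(g_s(r))=\hat R\bigl(g_s(r)-\ell(\mathbf p)\bigr).\tag{11}$$

The left side is positive and continuous in $r$, and tends to zero as $r\downarrow\kappa$. It therefore takes uncountably many values. Only countably many values can be taken by $\hat R$ throughout a nondegenerate interval. Choose $r$ so that $R(g_s(r))$ is not one of them. Then (11) forces the continuous function $\ell$ to be constant on $W_r$.

The set $W_r$ contains the vector with $p_4=\kappa$ and $p_2=p_3=(1-r-\kappa)/2$, so the constant is $\delta$ by (10). Hence $\psi(p_2)+\psi(p_3)+\psi(p_4)$ is constant on
$$\{(p_2,p_3,p_4)\in(0,\kappa)^3:p_2+p_3+p_4=1-r\}.$$
Since $\kappa<1-r<2\kappa$, each projection of this set is $(0,\kappa)$. Lemma A.2 shows that $\psi$ is affine there.

*Conclusion.* The slope on $(0,\kappa)$ is $k$, because this interval meets $(0,1-2\kappa)$. By continuity and $\psi(0^+)=0$, we get $\psi(p)=kp$ on $(0,1-\kappa]$. Adding up at any vector in (10) gives $k=1$. Thus $\hat g_s=g_s-\delta$ on $(0,1-\kappa]$, which contains $(0,\frac12]$. ∎

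#### Completion of the proof

Step 1 gives the statement about $\varphi$. Claim A.1 or Claim A.2, applied to any pair of levels, shows that $h$ is affine. This proves (i). Normalize so that $\hat u=u$.

Every level $r$ other than a greatest one is the lower member of a pair. By the two claims, $\hat g_r-g_r$ is constant on $(0,\frac12]$. Since $\varphi(X)$ is a nondegenerate interval, continuity in the level extends this to the greatest level, if there is one. If no probability in $\rho(A)$ exceeds $\frac12$, then $\rho(A)$ satisfies the second model's first-order conditions. This proves (ii).

Finally, suppose some level forms a logit pair with every other level. Then all the $F_r$ have exponential tails with one rate, so $c$ has a logit tail. If $c$ has no logit tail, every level therefore belongs to a pair that is not logit. By Claim A.1, $\hat g_r-g_r$ is constant on $(0,1)$ for every $r$. Equation (1) gives $\hat\rho=\rho$, and integration gives the statement about costs. This proves (iii). ∎

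### A.3 Theorem 2.2

**Construction.** Choose $\kappa\in(1-m,\frac12)$. Both models have $u(x)=x_1$ and $\varphi(x)=1/(1+e^{-x_2})$, so (M1) and (M4) hold. For $t\in[0,1]$ let
$$g_t(p):=\ln p+\frac{(p-m)_+^2}{1-p}+\varepsilon t\,(p-\kappa)_+^2.$$
Costs are antiderivatives of the marginal costs. Conditions (M2) and (M3) hold, and $F_t(w)=e^w$ for $w\le\ln\kappa$. Since $g_0'\ge1$, we have $0\le F_0-F_t\le\varepsilon$. Choose $\varepsilon\in(0,\kappa)$ small enough that some nondegenerate compact interval $J$ satisfies $F_t(J)\subset(1-\kappa,m)$ for all $t\in[0,1]$.

Let $\xi\not\equiv0$ be a smooth function supported in $J$. Put $T(w):=w+\xi(w)$, and define $\hat F_t$ by
$$1-\hat F_t(T(w))=e^{\xi(w)}\bigl(1-F_t(w)\bigr).\tag{12}$$
If $\xi$ is small in the $C^2$ norm, then $T$ is an increasing diffeomorphism, and $\hat F_t$ has a positive derivative and equals $F_t$ outside $J$. So $\hat g_t:=\hat F_t^{-1}$ equals $g_t$ outside a compact interval $I\subset(1-\kappa,m)$ that does not depend on $t$.

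On $I\times[0,1]$, the function $g_t(p)$ is smooth, and its cross derivative $2\varepsilon(p-\kappa)$ is bounded away from zero. By the inverse function theorem, $\hat g\to g$ in $C^2$ on this set as $\xi\to0$ in $C^2$. For small $\xi$, the second model therefore satisfies (M2) and (M3), and also $0\le\hat F_0-\hat F_t<\kappa$. Both models have logit tails. Both violate Regularity, by (T1) and (2).

**How the models are related.** Let $A$ have ceiling $t$ and at least two members. Put $w_A:=\max_{x\in A}x_1-\lambda_A$, so that its largest probability is $F_t(w_A)$.

If $F_t(w_A)\le1-\kappa$, every argument in (1) lies to the left of $J$. The models then have the same multiplier and the same probabilities on $A$.

If $F_t(w_A)>1-\kappa$, then also $\hat F_t(T(w_A))>1-\kappa$. Each other member $x$ has probability $e^{x_1-\lambda_A}<\kappa$. By (12), the numbers $e^{x_1-\lambda_A+\xi(w_A)}$ for these members sum to $1-\hat F_t(T(w_A))<\kappa$. So the second model's first-order conditions hold with $\hat\lambda_A=\lambda_A-\xi(w_A)$.

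In both cases
$$\hat w_A=T(w_A),\tag{13}$$
and the largest probability exceeds $1-\kappa$ in one model exactly when it does in the other.

Choose $w$ with $\xi(w)\ne0$, and a binary menu with ceiling $t$ and own payoffs $w$ and $g_t(1-F_t(w))$. Then $w_A=w$. The larger probability lies in $I$ in both models, and the smaller probabilities differ by the factor $e^{\xi(w)}$. This proves (ii).

**The violations coincide.** Let $(x,A,B)$ be a violation for $\rho$, and let $y$ have the highest own payoff in $A$. By Lemma A.1, the ceilings $s$ of $A$ and $t$ of $B$ satisfy $s<t$, and $y$ loses probability. In particular $x\ne y$. Since $F_t\le F_s$ and $x$ gains, $\lambda_B<\lambda_A$. Therefore
$$\rho(z,B)>F_t(z_1-\lambda_A)\ge\min\{\rho(z,A),\kappa\}\qquad\text{for all }z\in A.\tag{14}$$

Suppose first that $\rho(y,A)\le1-\kappa$. In $B$, every member of $A$ has probability at most $\rho(y,B)<1-\kappa$. By (14), the new members together have probability below $1-\kappa$. So the models agree on both menus, and $(x,A,B)$ is a violation for $\hat\rho$.

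Suppose instead that $\rho(y,A)>1-\kappa$. By (14), all other members of $A$ gain. The new members together therefore receive less than
$$\rho(y,A)-\rho(y,B)<F_s(w_A)-F_t(w_A)<\kappa<\rho(y,B).$$
So $y$ also has the highest own payoff in $B$, and $w_B>w_A$. By (13), $\hat w_B>\hat w_A$, that is, $\hat\lambda_B<\hat\lambda_A$. Since $\hat\rho(x,A)<\kappa$,
$$\hat\rho(x,A)=\hat F_t(x_1-\hat\lambda_A)<\hat F_t(x_1-\hat\lambda_B)=\hat\rho(x,B).$$

Thus every violation for $\rho$ is one for $\hat\rho$. The same argument applies with the models exchanged and $T^{-1}$ in place of $T$. This proves (i). ∎

### A.4 Corollaries 3.1 and 3.2, and an Example

*Proof of Corollary 3.1.* The pairs $(\theta,\theta')$ that conflict at a given comparison form an open set. By Theorem 2.1(iii), these sets, taken over comparisons of size at most ten, cover the compact set $\{(\theta,\theta'):d(\theta,\theta')\ge\varepsilon\}$. Take a finite subcover. ∎

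*Proof of Corollary 3.2.* Consider a comparison $(x,A,B)$. If $x$ does not maximize own payoff in $A$, then $\rho^0(x,A)=\rho^0(x,B)=0$. Its change in probability under $\tilde\rho$ is then $1-\omega$ times its change under $\rho$. If $x$ does maximize own payoff in $A$, it loses under $\rho$ by Lemma A.1 and cannot gain under $\rho^0$. So the violations coincide.

By Theorem 2.1(iii), the violations determine $\rho$. For the lower-payoff member $x$ of a binary menu $A$ with unequal own payoffs, $1-\omega=\tilde\rho(x,A)/\rho(x,A)$. This determines $\omega$. ∎

**Example A.1 (Level activity is needed).** Take $X$, $u$ and $\varphi$ as in Appendix A.3, and let
$$g_t(p):=g(p)+t\,(p-0.9)_+^2,\qquad g(p):=\ln\frac{p}{1-p}.$$
There is no logit tail. Definition 2.1 holds, except that $g_t-g_s$ varies only above $0.9$. Violations exist: take a binary menu whose larger probability exceeds $0.9$, and add an allocation with a higher norm and a very low own payoff.

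At any violation, (14) holds with $0.9$ in place of $\kappa$. The payoff maximizer of $A$ loses by Lemma A.1, so its probability exceeds $0.9$ in both menus. Every probability in either menu therefore lies outside $[0.1,0.9]$.

Now change $g$ inside $(0.1,0.9)$, keeping it $C^1$ and strictly increasing. The preceding argument applies to both models, so they have exactly the same violations. If the change alters $g(0.4)-g(0.2)$, they differ on any menu that originally had probabilities $(0.4,0.4,0.2)$.
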